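\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{note}[theorem]{Note}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\bar{t}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}
\title{Secure Broadcasting With Side-Information:\\ A Counterexample and a Short Proof\\ of a Corrected Inner Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-user discrete memoryless broadcast channel in which the encoder knows an i.i.d.\ state sequence in advance and each message must be hidden from the other receiver. We show that the inner bound stated for this channel by Nagananda, Murthy and Kishore is false: it admits one secret bit per channel use when the two receivers have identical outputs. We then prove a corrected bound, with exponentially small error probability and leakage. The correction adds the conditional mutual information between the two Marton auxiliaries to each individual secrecy penalty, and it relaxes the sum-rate constraint. The proof uses the random binning scheme of Yassaee, Aref and Gohari, but derives encoding, decoding and secrecy from one entropy inequality, without typical sets. We also show that the original region is achievable if each message may leak at a rate equal to the missing term, and that this allowance cannot be reduced in general.
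\end{abstract}

\section{Introduction}\label{sec:intro}
A transmitter that knows the state of its channel in advance can match its codeword to that state \cite{GP}. On a broadcast channel (BC) it can also match the codewords of two users to each other \cite{Marton}. In both cases each message is given many codewords, and the encoder chooses among them.

Confidentiality is obtained in the same way, since a random choice among many codewords can hide the message from an unintended receiver \cite{CK}. It is natural to ask how much rate is lost when one choice has to serve all three purposes. Nagananda, Murthy and Kishore \cite[Theorem 3.1]{NMK} proposed an inner bound for this problem, and stated it again in \cite[Theorem 3.6]{NMK2}.

\subsection{Our contribution}
Our aim was a simpler proof of that theorem. \emph{The theorem is false as stated, so it cannot be proved at full strength.} We prove three results in its place, all for finite alphabets and i.i.d.\ states. Here $U,V_1,V_2$ are the auxiliary variables of \cite{NMK}.
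\begin{enumerate}
\item On a binary channel whose secrecy capacity region is $\{(0,0)\}$, the region of \cite{NMK} contains $(1,0)$ (Theorem~\ref{thm:counter}).
\item The region becomes achievable, with strong secrecy, once $I(V_1;V_2|U)$ is added to the secrecy penalty in each individual bound. The two secrecy penalties in the sum-rate bound can then be deleted (Theorem~\ref{thm:main}).
\item The uncorrected region is achievable with leakage rate at most $I(V_1;V_2|U)$ per message, and no smaller multiple of this term works for all channels (Theorem~\ref{thm:leak}). In particular, the claim of \cite{NMK} holds for every distribution with $I(V_1;V_2|U)=0$.
\end{enumerate}
Both positive results rest on one lower bound for the entropy of random bin indices, which we prove. Beyond elementary properties of entropy, the paper uses only the inequalities of Jensen, Pinsker and Fano \cite{CT}.

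\subsection{Related work}
Steinberg and Shamai \cite{SS} treated the BC with noncausal state and no secrecy. Chen and Vinck \cite{CV} treated the wiretap channel with noncausal state. Le Treust, Zaidi and Lasaulce \cite{LZL} combined the two models with an external eavesdropper. Their region has the same general form as ours. Their proof, like the argument in \cite{NMK}, uses bins and sub-bins, mutual covering, typicality decoding, and an additional decoder at the eavesdropper.

For two mutually confidential messages without state, the inner bound is due to Liu et al.\ \cite{Liu}, and it was extended to strong secrecy in \cite{BMS}. Goldfeld, Kramer and Permuter \cite{GKP} allowed positive leakage rates, and explained why the secrecy of a joint typicality encoder is hard to analyze. Belzig et al.\ \cite{BGSS} recently proved the bound of \cite{Liu} for quantum outputs, using likelihood encoding with separate covering, packing and resolvability lemmas. We use their secrecy criterion, for classical channels only.

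The closest work in method is that of Yassaee, Aref and Gohari \cite{YAG}, and our coding scheme is theirs. One bins a single i.i.d.\ block, regards part of each bin index as the message, fixes the other part, and encodes with the resulting conditional distribution. Related constructions appear in \cite{MM,RR}. The analysis in \cite{YAG} combines a theorem on the uniformity of bin indices with the Slepian--Wolf theorem, and the corrected region could also be derived from those two tools. Our simplification is to replace both by one short computation. Its ingredients are known as well: averaging a collision probability by Jensen's inequality follows \cite{Hayashi,YAG2}, and comparing entropies through a coupling follows \cite{Zhang,Winter}. We are not aware of an earlier statement of the counterexample.

Section~\ref{sec:model} gives the model and the entropy inequality. Section~\ref{sec:main} contains the counterexample, the two coding theorems and a comparison with known results, and Section~\ref{sec:conc} concludes. The achievability proofs are in the appendices.

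\section{System Model \& Preliminaries}\label{sec:model}
All alphabets are finite and logarithms are to base $2$. Boldface letters are sequences of length $N$. The receivers are indexed by $t\in\{1,2\}$, and $\bt=3-t$. The symbol $e_N$ denotes a nonnegative quantity bounded by $C2^{-\gamma N}$, where $C,\gamma>0$ do not depend on $N$. Its value may change from line to line.

The channel is memoryless with law $p(y_1,y_2|x,w)$, and the state $\bW$ is i.i.d.\ with law $p(w)$. The messages $M_1,M_2$ are uniform and independent of each other and of $\bW$. We write $M=(M_1,M_2)$. A code consists of a stochastic encoder $\phi(\mathbf{x}|m,\mathbf{w})$ and two decoders $g_t(\mathbf{y}_t)$. Its rates are $H(M_t)/N$, and its error probability is
\[
P_e=\max_t\Pr[g_t(\bY_t)\neq M_t].
\]
As in \cite{NMK}, a pair $(R_1,R_2)$ is achievable if there are codes whose rates tend to $(R_1,R_2)$, with $P_e\to0$ and\footnote{In \cite[(1)--(2)]{NMK} the outputs are printed without boldface. The whole block is meant, as \cite[Appendix A]{NMK} and \cite[(1)--(2)]{NMK2} show.}
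\begin{equation}\label{eq:weak}
\tfrac1N I(M_t;\bY_{\bt})\to0,\qquad t=1,2.
\end{equation}
The closure of the set of achievable pairs is the capacity region $\mathfrak{C}$.

The following lemma is proved in Appendix~\ref{app:lemma}. For an index set $L$, we write $A_L=(A_t)_{t\in L}$.

\begin{lemma}\label{lem:bin}
Let $J$ be a finite set, and let $(\bA_J,\bZ)$ consist of $N$ i.i.d.\ copies of $(A_J,Z)$. For $t\in J$, let $F_t:\mathcal{A}_t^N\to\{0,1\}^{b_t}$ be a uniformly random map, where $b_t=Nr_t+O(1)$. The maps are independent of each other and of $(\bA_J,\bZ)$. Put $B_t=F_t(\bA_t)$. If
\[
\mu_L=H(A_L|Z)+\sum_{t\in J\setminus L}r_t,\qquad L\subseteq J,
\]
has a unique minimizer $L_0$, then
\[
H(B_J|\bZ,F_J)\geq NH(A_{L_0}|Z)+\sum_{t\in J\setminus L_0}b_t-e_N.
\]
\end{lemma}

For one source there are two cases. If $r<H(A|Z)$, the bin index is almost uniform given $\bZ$ and the map. If $r>H(A|Z)$, it carries almost all of the entropy $NH(A|Z)$.

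\section{Main Result \& Discussion}\label{sec:main}
Let $\mathcal{P}$ be the set of distributions of the form
\[
p(w)p(u)p(v_1,v_2,x|u,w)p(y_1,y_2|x,w).
\]
It includes the distributions allowed in \cite{NMK}, which are written there as
\begin{equation}\label{eq:factor}
p(w)p(u)p(v_1,v_2|w,u)p(x|w,v_1,v_2)p(y_1,y_2|x).
\end{equation}
For $p\in\mathcal{P}$, define
\begin{align*}
c&=I(V_1;V_2|U),\\
G_t&=I(V_t;Y_t|U)-I(V_t;W|U),\\
G_{12}&=\textstyle\sum_t I(V_t;Y_t|U)-c-I(V_1,V_2;W|U),\\
K_t&=I(V_t;Y_t|U)-I(V_t;Y_{\bt}|U,V_{\bt})-c.
\end{align*}

\subsection{A counterexample}
In this notation, the region $\mathfrak{R}_{\mathrm{in}}(p)$ of \cite[(3)--(5)]{NMK} consists of the nonnegative pairs with
\begin{align}
R_t&\leq\min\{G_t,\;K_t+c\},\qquad t=1,2,\label{eq:old1}\\
R_1+R_2&\leq G_{12}-\textstyle\sum_t I(V_t;Y_{\bt}|U,V_{\bt}).\label{eq:old2}
\end{align}
Theorem 3.1 of \cite{NMK} asserts that $\mathfrak{R}_{\mathrm{in}}(p)\subseteq\mathfrak{C}$ for every $p$ of the form \eqref{eq:factor}.

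\begin{theorem}\label{thm:counter}
For the binary channel $Y_1=Y_2=X$ with constant state, $\mathfrak{C}=\{(0,0)\}$, while $(1,0)\in\mathfrak{R}_{\mathrm{in}}(p)$ for some $p$ of the form \eqref{eq:factor}.
\end{theorem}
\begin{IEEEproof}
Let $U$ be constant and let $V_1=V_2=X$ be a fair bit. Then $I(V_t;Y_t|U)=c=1$ and $I(V_t;Y_{\bt}|U,V_{\bt})=0$, and all terms containing $W$ vanish. So \eqref{eq:old1}--\eqref{eq:old2} read $R_1\leq1$, $R_2\leq1$ and $R_1+R_2\leq1$.

On the other hand, for every code Fano's inequality gives
\begin{equation}\label{eq:fano}
I(M_t;\bY_{\bt})=I(M_t;\bY_t)\geq(1-P_e)H(M_t)-1.
\end{equation}
Hence $P_e\to0$ and \eqref{eq:weak} force both rates to tend to zero.
\end{IEEEproof}

\subsection{An achievable rate region}
Let $\mathfrak{R}^*(p)$ consist of the nonnegative pairs with
\begin{align}
R_t&\leq\min\{G_t,\;K_t\},\qquad t=1,2,\label{eq:new1}\\
R_1+R_2&\leq G_{12}.\label{eq:new2}
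\end{align}

\begin{theorem}\label{thm:main}
Let $p\in\mathcal{P}$, $(R_1,R_2)\in\mathfrak{R}^*(p)$ and $\delta>0$. For all large $N$ there is a code with rates at least $R_t-\delta$, with $P_e\leq e_N$, and with
\[
I(M_t;M_{\bt},\bY_{\bt})\leq e_N,\qquad t=1,2.
\]
In particular, $\bigcup_{p\in\mathcal{P}}\mathfrak{R}^*(p)\subseteq\mathfrak{C}$.
\end{theorem}

\begin{theorem}\label{thm:leak}
Let $p\in\mathcal{P}$, $(R_1,R_2)\in\mathfrak{R}_{\mathrm{in}}(p)$ and $\delta>0$. For all large $N$ there is a code with rates at least $R_t-\delta$, with $P_e\leq e_N$, and with
\[
I(M_t;M_{\bt},\bY_{\bt})\leq Nc+e_N,\qquad t=1,2.
\]
For every $\kappa<1$, this statement with $\kappa Nc$ in place of $Nc$ fails on the channel of Theorem~\ref{thm:counter}.
\end{theorem}

These theorems are proved in Appendices~\ref{app:main} and~\ref{app:leak}.

\subsection{Discussion}
The error in \cite{NMK} arises when the auxiliary rates are eliminated. Its decoding condition (16) is
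\[
R_1+R_1'+R_1^*<I(V_1;Y_1|U).
\]
Its equations (19) and (20) set $R_1'=I(V_1;Y_2|U,V_2)$ and $R_1^*=c$, up to small constants. Together these require $R_1\leq K_1$ in the limit, and likewise $R_2\leq K_2$. The stated region does not imply these two constraints: in the counterexample, $K_1=K_2=0$. Every pair of $\mathfrak{R}_{\mathrm{in}}(p)$ that does satisfy them lies in $\mathfrak{R}^*(p)$, because \eqref{eq:old2} implies \eqref{eq:new2}.

Theorem~\ref{thm:main} contains two known bounds. If $W$ is constant, then $K_t\leq G_t$ and $K_1+K_2\leq G_{12}$. Only $R_t\leq K_t$ remains, which is the region of \cite{Liu}. If $U$ and $V_2$ are constant, we obtain the rate
\[
I(V_1;Y_1)-\max\{I(V_1;Y_2),I(V_1;W)\}
\]
of \cite{CV}.

\begin{note}
The counterexample survives noise. Let each receiver see $X$ through its own binary symmetric channel with crossover probability $\beta$, and let $h_b$ be the binary entropy function. Then \eqref{eq:fano} still holds, so $\mathfrak{C}=\{(0,0)\}$. The same auxiliaries put $(1-2h_b(\beta),0)$ in $\mathfrak{R}_{\mathrm{in}}(p)$ whenever $h_b(\beta)<1/2$.
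\end{note}

\begin{note}
The proof is guided by an entropy form of the constraints. With $\alpha_t=H(V_t|U,Y_t)$, the chain rule gives
\begin{equation}\label{eq:ent}
\begin{aligned}
G_t&=H(V_t|U,W)-\alpha_t,\\
G_{12}&=H(V_1,V_2|U,W)-\alpha_1-\alpha_2,\\
K_t&=H(V_t|U,V_{\bt},Y_{\bt})-\alpha_t.
\end{aligned}
\end{equation}
Receiver $t$ needs about $N\alpha_t$ bits of a bin index to recover $\bV_t$. The constraints say that these bits, together with the message, fit in the entropy left after conditioning on the state, and also in the entropy left after conditioning on what the other receiver knows.
\end{note}

\section{Conclusions}\label{sec:conc}
The inner bound of \cite{NMK} omits $I(V_1;V_2|U)$ from its individual secrecy penalties, and is false for that reason. Restoring this term gives a region that is achievable with strong secrecy, even with a weaker sum-rate constraint. Three applications of one entropy inequality supply all the random coding estimates. We do not claim that the corrected region is the capacity region.

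\appendices
\section{}\label{app:main}
This appendix proves Theorem~\ref{thm:main}. We bin an i.i.d.\ block, apply Lemma~\ref{lem:bin} three times, and then extract a code.

Let $J=\{t:R_t>0\}$. Choose $0<\eta<\delta/3$ with $2\eta<R_t$ for $t\in J$. For $t\in J$ put
\[
s_t=\lceil N(\alpha_t+\eta)\rceil,\qquad \ell_t=\lfloor N(R_t-2\eta)\rfloor,
\]
and for $t\notin J$ put $s_t=\ell_t=0$. Draw $(\bU,\bW,\bV_1,\bV_2,\bX,\bY_1,\bY_2)$ i.i.d.\ from $p$. Independently, draw two independent uniformly random maps $F_t:\mathcal{V}_t^N\to\{0,1\}^{s_t+\ell_t}$. Split the bin index as
\[
F_t(\bV_t)=(S_t,M_t)\in\{0,1\}^{s_t}\times\{0,1\}^{\ell_t}.
\]
Write $F=(F_1,F_2)$, $S=(S_1,S_2)$ and $T=(\bU,F,S)$. Until the code is defined, all entropies refer to this experiment.

Any fixed set of output bits of $F_t$ is itself a uniformly random map. The rest of $F$ is independent of that map and the sources jointly. We may therefore condition on all of $F$ in each use of the lemma.

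\emph{1) Encoding.} Apply the lemma to $(V_t)_{t\in J}$ with $Z=(U,W)$ and $r_t=\alpha_t+R_t-\eta$. By \eqref{eq:ent}, the bounds $R_t\leq G_t$ and $R_1+R_2\leq G_{12}$ give $\sum_{t\in L}r_t<H(V_L|U,W)$ for every nonempty $L\subseteq J$. Thus $L_0=\emptyset$, and
\[
H(M,S|\bU,\bW,F)\geq\textstyle\sum_t(s_t+\ell_t)-e_N.
\]
Since $\bW$ is independent of $(\bU,F)$, and $S$ has $s_1+s_2$ bits,
\begin{align}
H(M,\bW|T)&=H(M,S,\bW|\bU,F)-H(S|\bU,F)\nonumber\\
&\geq H(\bW)+\ell_1+\ell_2-e_N.\label{eq:enc}
\end{align}

\emph{2) Decoding.} For $t\in J$, apply the lemma to $V_t$ alone, with $Z=(U,Y_t)$ and bin index $S_t$. The rate $\alpha_t+\eta$ exceeds $H(V_t|Z)=\alpha_t$, so $H(S_t|\bZ,F)\geq N\alpha_t-e_N$. Both $S_t$ and $M_t$ are functions of $(\bV_t,F)$, whence
\begin{align}
H(M_t|\bY_t,T)&\leq H(\bV_t|\bZ,F,S_t)\nonumber\\
&=N\alpha_t-H(S_t|\bZ,F)\leq e_N.\label{eq:dec}
\end{align}

\emph{3) Secrecy.} For $t\in J$, apply the lemma to $V_t$ alone, with $Z=(U,V_{\bt},Y_{\bt})$ and bin index $(S_t,M_t)$. By \eqref{eq:ent} and $R_t\leq K_t$, the rate $\alpha_t+R_t-\eta$ is less than $H(V_t|Z)$. So $H(S_t,M_t|\bZ,F)\geq s_t+\ell_t-e_N$. Since $(M_{\bt},\bY_{\bt},T)$ is a function of $(\bZ,F,S_t)$,
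\begin{equation}\label{eq:sec}
H(M_t|M_{\bt},\bY_{\bt},T)\geq H(M_t|\bZ,F,S_t)\geq\ell_t-e_N.
\end{equation}
For $t\notin J$ the string $M_t$ is empty, so the final bounds in \eqref{eq:dec} and \eqref{eq:sec} hold trivially.

\emph{4) The code.} Let $P^\tau$ be the law of $(M,\bW,\bX,\bY_1,\bY_2)$ given $T=\tau$. Let $\nu(m,\mathbf{w})=2^{-\ell_1-\ell_2}p(\mathbf{w})$ be the law that the messages and the state have in the communication problem. For a law $P$ of these five variables, put
\[
\Phi(P)=\sum_t\big[H_P(M_t|\bY_t)+\ell_t-H_P(M_t|M_{\bt},\bY_{\bt})\big]\geq0.
\]
The average over $\tau$ of the divergence $D(P^\tau_{M\bW}\|\nu)$ equals $\ell_1+\ell_2+H(\bW)-H(M,\bW|T)$, which is at most $e_N$ by \eqref{eq:enc}. The average of $\Phi(P^\tau)$ is at most $e_N$ by \eqref{eq:dec} and \eqref{eq:sec}. Hence we can fix $\tau$ with
\begin{equation}\label{eq:tau}
D(P^\tau_{M\bW}\|\nu)+\Phi(P^\tau)\leq e_N.
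\end{equation}
Define the encoder by
\[
\phi(\mathbf{x}|m,\mathbf{w})=P^\tau(\mathbf{x}|m,\mathbf{w}),
\]
with an arbitrary choice when $P^\tau(m,\mathbf{w})=0$. Let $Q$ be the law obtained by using $\phi$ on the channel with $(M,\bW)\sim\nu$.

In the i.i.d.\ experiment, the outputs are independent of $(\bU,\bV_1,\bV_2,F)$ given $(\bX,\bW)$. They are thus independent of $(M,T)$ given $(\bX,\bW)$. It follows that $P^\tau$ and $Q$ arise from $P^\tau_{M\bW}$ and $\nu$ through the same kernel
\[
\phi(\mathbf{x}|m,\mathbf{w})\,p(\mathbf{y}_1,\mathbf{y}_2|\mathbf{x},\mathbf{w}).
\]
By Pinsker's inequality and \eqref{eq:tau}, their total variation distance $\lambda$ satisfies $\lambda\leq D(P^\tau_{M\bW}\|\nu)^{1/2}\leq e_N$.

To compare entropies, take two pairs $(A,B)$ and $(A',B')$ on $\mathcal{A}\times\mathcal{B}$ that agree outside an event of probability $\lambda$. Let $\chi$ be the indicator of that event. Then
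\begin{align*}
H(A|B)&\leq H(\chi)+H(A|B,\chi)\\
&\leq h_b(\lambda)+\lambda\log|\mathcal{A}|+(1-\lambda)H(A'|B',\chi=0)\\
&\leq h_b(\lambda)+\lambda\log|\mathcal{A}|+H(A'|B'),
\end{align*}
and the same holds with the pairs exchanged. Apply this to the four entropies in $\Phi$, under a maximal coupling of $P^\tau$ and $Q$. We get
\[
\Phi(Q)\leq\Phi(P^\tau)+4h_b(\lambda)+2\lambda(\ell_1+\ell_2)\leq e_N.
\]
The messages are uniform under $Q$, so this says that
\[
H_Q(M_t|\bY_t)\leq e_N,\qquad I_Q(M_t;M_{\bt},\bY_{\bt})\leq e_N.
\]
Let $g_t$ output the most likely message given $\bY_t$ under $Q$. Every distribution $q$ satisfies $1-\max q\leq-\log\max q\leq H(q)$. So $g_t$ errs with probability at most $H_Q(M_t|\bY_t)\leq e_N$. Finally, $\ell_t/N\geq R_t-\delta$ for large $N$, and letting $\eta\to0$ gives $(R_1,R_2)\in\mathfrak{C}$.\hfill$\blacksquare$

\section{}\label{app:leak}
This appendix proves Theorem~\ref{thm:leak}, by the usual device of protecting only part of each message. Use the construction of Appendix~\ref{app:main}. Steps 1 and 2 need only $R_t\leq G_t$ and $R_1+R_2\leq G_{12}$, which follow from \eqref{eq:old1}--\eqref{eq:old2}.

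Let $M_t'$ be the first $k_t=\max\{0,\ell_t-\lfloor Nc\rfloor\}$ bits of $M_t$. We claim that
\[
H(M_t'|M_{\bt},\bY_{\bt},T)\geq k_t-e_N.
\]
If $R_t-2\eta\leq c$, then $k_t=0$ and the claim is trivial. Otherwise the bin index $(S_t,M_t')$ has rate $\alpha_t+R_t-c-\eta$. This is less than $H(V_t|U,V_{\bt},Y_{\bt})$ because $R_t\leq K_t+c$. So Step 3 applies to $M'_t$ and proves the claim.

Now carry out Step 4 with $k_t-H_P(M_t'|M_{\bt},\bY_{\bt})$ in place of $\ell_t-H_P(M_t|M_{\bt},\bY_{\bt})$ in $\Phi$. It gives a code for the full messages with $P_e\leq e_N$ and $I(M_t';M_{\bt},\bY_{\bt})\leq e_N$. By the chain rule,
\[
I(M_t;M_{\bt},\bY_{\bt})\leq e_N+\ell_t-k_t\leq Nc+e_N.
\]

For the last assertion, take the channel and distribution of Theorem~\ref{thm:counter}, for which $c=1$. Take the pair $(1,0)$ and $0<\delta<1-\kappa$. By \eqref{eq:fano}, codes with first rate at least $1-\delta$ and $P_e\to0$ satisfy
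\[
\liminf_{N\to\infty}\tfrac1N I(M_1;\bY_2)\geq1-\delta>\kappa c.
\]
So the bound with $\kappa Nc$ cannot hold.\hfill$\blacksquare$

\section{}\label{app:lemma}
This appendix proves Lemma~\ref{lem:bin}. Given $(\bZ,F_J)$, the bin that actually occurs has probability
\[
\pi=\sum_{\mathbf{a}_J}p(\mathbf{a}_J|\bZ)\prod_{t\in J}\mathbf{1}\{F_t(\mathbf{a}_t)=F_t(\bA_t)\}.
\]
Thus $H(B_J|\bZ,F_J)=-\E\log\pi$. For $L\subseteq J$ put
\[
\xi_L=-\log p(\bA_L|\bZ)+\sum_{t\in J\setminus L}b_t,
\]
where $p(\bA_\emptyset|\bZ)=1$.

Fix $(\bA_J,\bZ)$, and group the tuples $\mathbf{a}_J$ by the set $L=\{t:\mathbf{a}_t=\bA_t\}$. Group $L$ has conditional mass at most $p(\bA_L|\bZ)$. Each of its members falls in the bin of $\bA_J$ with probability $\prod_{t\in J\setminus L}2^{-b_t}$. Therefore $\E[\pi|\bA_J,\bZ]\leq\sum_L2^{-\xi_L}$, and Jensen's inequality gives
\begin{equation}\label{eq:jensen}
H(B_J|\bZ,F_J)\geq\E\xi_{L_0}-\E\log\Big(1+\sum_{L\neq L_0}2^{\xi_{L_0}-\xi_L}\Big).
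\end{equation}
Here $\E\xi_{L_0}$ is the main term in the lemma, so it remains to bound the last expectation. For $0<\theta\leq1$ and $x_i\geq0$, subadditivity of $x\mapsto x^\theta$ gives
\[
\theta\ln\Big(1+\sum_ix_i\Big)\leq\ln\Big(1+\sum_ix_i^\theta\Big)\leq\sum_ix_i^\theta.
\]
Up to a deterministic $O(1)$ term, $\xi_{L_0}-\xi_L$ is a sum of $N$ independent copies of a variable $\Delta_L$ with finitely many values and mean $\mu_{L_0}-\mu_L<0$. The last expectation in \eqref{eq:jensen} is therefore at most
\[
\frac{O(1)}{\theta}\sum_{L\neq L_0}\big(\E\,2^{\theta\Delta_L}\big)^N.
\]
Each function $\theta\mapsto\E\,2^{\theta\Delta_L}$ equals $1$ at $\theta=0$ and has a negative derivative there. For a small fixed $\theta>0$, all of them are less than $1$. The bound is then exponentially small in $N$.\hfill$\blacksquare$

\end{document}
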